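# Whole-Page Policy Improvement Converges with Two Scored Candidates per Position

Claude

*Autonomous unpublished manuscript*

## Abstract

Scoring a candidate for a recommendation page means completing the page and calling an evaluator, so training can afford only a few candidates at each position. Whole-page policy improvement (Qiu et al., 2026) is run this way, but its convergence theorem assumes that every legal candidate is scored exactly in every round. We prove convergence without that assumption.

Suppose we score one candidate drawn from the generator and a uniformly random fraction $p$ of the others. With exact scores, the expected gap to any page $x^*$ after $K$ rounds is at most $[\tau\log(1/\pi_0(x^*))+O(LR\log(e/p))]/(pK)$, for temperature $\tau$, page length $L$ and score range $R$. Two candidates per position suffice, and the bound is sharp for small $p$.

The original rule scores the $\kappa$ most probable candidates and two random ones. We show that it also converges, even when each score comes from one sampled completion. With exact scores, its worst-case number of rounds is polynomial for $\kappa=1$ and exponential in $L$ for every $\kappa\ge2$.

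## 1 Introduction

A generative ranker builds a page one item at a time, and the merit of each item depends on how the page is finished. Qiu et al. [1] train such a generator by reweighting its next-item probabilities with the scores of completed pages. Their main theorem states that exact updates over all legal candidates converge to the optimal page score, with

$$
r(x^*)-J(\pi_K)\le\frac{\tau\log(1/\pi_0(x^*))+LR}{K}.\tag{1}
$$

Their algorithm scores a small set of candidates and moves probability only inside that set. For this partial update, they prove that exact scores never make the generator worse. This leaves open whether it reaches the optimum, and how fast. The difficulty is that a candidate is now compared with a changing handful of rivals. These comparisons need not add up along a page, and a bias at one position can be amplified by every earlier position.

We show that the answer depends on how the scored set is chosen. We study *anchored partial scoring*, which draws one candidate from the current generator and the rest uniformly. The target formula of [1] is unchanged. Our contributions are as follows.

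- We extend (1) to every scoring budget of at least two candidates, at every temperature (Proposition 1). A matching lower bound shows that both terms, including a new logarithmic factor, are necessary for this rule (Proposition 4).
- We establish a dichotomy for the top-$\kappa$ rule of [1]. Keeping one top candidate gives a polynomial rate (Proposition 2). Keeping two or more can leave a gap of $R/2$ for exponentially many rounds (Proposition 5).
- We prove almost sure convergence when scores are single sampled completions, at any fixed temperature (Proposition 3). This covers all the scored-set settings used in [1].

## 2 Related Work

**Convergence of policy mirror descent.** The full update is natural policy gradient, or entropic policy mirror descent. In discounted problems, constant steps give an $O(1/K)$ rate [2, 3] and instance-dependent linear rates [4, 5]. Barua and Khodadadian prove the $O(1/K)$ rate for finite horizons [6] and an $\tilde O(K^{-1/2})$ rate from sampled transitions [7]. Block policy mirror descent [8] updates a sample of the states. These methods reweight all actions at an updated state; we reweight as few as two.

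**Improvement over sampled actions.** Sampled MuZero [9] and Gumbel planning [10] build improved policies from a few sampled actions. LOCAL [11] analyzes a restriction to the most probable actions and obtains an $O(K^{-1/2})$ average bound plus an approximation term. The closest result is the partial-scoring proposition of [1], which gives monotonicity; we give last-iterate rates with no error floor, together with lower bounds.

**Specialists and survey sampling.** Reweighting a subset while preserving its mass is the specialists update of Freund et al. [12]. Our anchored design is the Lahiri–Midzuno scheme [13, 14], which makes ratio estimators unbiased, and Lemma A.2 restates that classical fact. Our argument for sampled completions adapts the small-loss analysis of Hedge [15]. The main new step is to control the nonlinear part of the partial update at all temperatures, using the whole distribution of candidate scores.

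## 3 Methodology

We recall the setting of [1], describe the rules for choosing scored sets, and then state the guarantees.

### 3.1 Problem formulation

Fix a request with finitely many feasible pages $x=(a_1,\dots,a_L)$. Each partial page $s$ has a set $\mathcal A(s)$ of at most $n$ legal candidates. The evaluator $r$ takes values in an interval of length $R$.

A generator $\pi$ chooses each item from $\pi(\cdot\mid s)$. We write $\pi(x)$ for the probability of a page and $J(\pi)=\mathbb E_{x\sim\pi}r(x)$. The initial generator $\pi_0$ is positive on every legal choice.

Let $V_k(s)$ be the expected score when $\pi_k$ completes $s$, and let $Q_k(s,a)=V_k((s,a))$. In round $k$, every partial page receives a scored set $S\subseteq\mathcal A(s)$ with mass $m=\sum_{b\in S}\pi_k(b\mid s)$. The update of [1] is

$$
\pi_{k+1}(a\mid s)=
\begin{cases}
\pi_k(a\mid s),&a\notin S,\\[4pt]
\dfrac{m\,\pi_k(a\mid s)\,e^{\hat Q(s,a)/\tau}}{\sum_{b\in S}\pi_k(b\mid s)\,e^{\hat Q(s,b)/\tau}},&a\in S.
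\end{cases}\tag{2}
$$

With *exact scores*, $\hat Q=Q_k$. With *sampled completions*, $\hat Q(s,a)$ is the score of one fresh completion of $(s,a)$ by $\pi_k$, drawn after $S$ is chosen. As in the theorem of [1], the generator is set equal to its target at every partial page.

### 3.2 Scored-set construction

Fix a budget $2\le B\le n$ and put $p=(B-1)/(n-1)$.

**The top-$\kappa$ rule.** This is the rule of [1]. It takes the $\kappa$ most probable candidates, with ties broken arbitrarily, and $\kappa_{\mathrm r}=B-\kappa$ others uniformly without replacement.

**The anchored rule.** This rule draws an anchor from $\pi_k(\cdot\mid s)$ and $B-1$ others uniformly without replacement.

Both rules score everything when $|\mathcal A(s)|\le B$. We also consider an *independent version* of the anchored rule. It adds each non-anchor independently with probability $p$, so its expected size is at most $B$.

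**Why the anchor helps.** To first order in $1/\tau$, an exact update changes $\tau\log\pi_k(a\mid s)$ by

$$
\mathbf 1\{a\in S\}\sum_{b\in S}\frac{\pi_k(b\mid s)}{m}\big[Q_k(s,a)-Q_k(s,b)\big].
$$

The anchored rule selects a set with probability proportional to $m$, which cancels the denominator. With $n$ legal candidates, the mean is therefore $p\,[Q_k(s,a)-V_k(s)]$, and these advantages telescope along a page. Under the top-$\kappa$ rule, a candidate can instead lose probability in every round and regain it only when drawn at random.

### 3.3 Properties of the update

**Anchored partial scoring keeps the $O(1/K)$ rate.** Our main result holds for both versions of the anchored rule.

**Proposition 1 (Partial-scoring rate).** *Use the anchored rule with exact scores. For every $\tau>0$, feasible page $x^*$ and $K\ge1$,*

$$
r(x^*)-\mathbb E J(\pi_K)\le\frac{\tau\log(1/\pi_0(x^*))+c_p\,LR}{pK},\qquad c_p=1500\log(5/p).\tag{3}
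$$

*For the independent version, (3) also holds with $c_p=1/p$.*

Appendix A.3 has the proof; we have not optimized the constant. At $p=1$, the second statement is exactly (1). Since $B/p\le2n$, the number of candidate scores that (3) needs for a given accuracy is within $O(\log(e/p))$ of the number that (1) needs. This remains true at $B=2$.

**One top candidate gives a polynomial rate.** Using the most probable candidate as the anchor biases the comparisons, but the bias can be controlled.

**Proposition 2 (Top-1 rate).** *Use the top-1 rule with exact scores, and let $x^*$ be optimal. There is an absolute constant $C$ such that, for every $\tau>0$ and $K\ge1$,*

$$
r(x^*)-\mathbb E J(\pi_K)\le\frac{2\tau\log(1/\pi_0(x^*))+CL\log(1+n)\,\big[R+\tau L\log(eK)\big]}{pK}.
$$

Appendix A.4 has the proof.

**Single completions suffice for convergence.** A round based on sampled completions can lower the expected score. The total loss is nevertheless finite.

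**Proposition 3 (Sampled completions).** *Use exact scores or sampled completions, with any $\tau>0$. Let $x^*$ be optimal and $D=\sum_{k\ge0}\mathbb E[r(x^*)-J(\pi_k)]$.*

*(a) Suppose that, given the past, every two legal candidates at a partial page are scored together with probability at least $q>0$. Then*

$$D\le\Big(\frac{1+R/\tau}{q}\Big)^{L}\,\tau\log\frac1{\pi_0(x^*)}.$$

*(b) Under the anchored rule,*

$$D\le\frac{e^{LR/\tau}}{p}\,\tau\log\frac1{\pi_0(x^*)}.$$

*In both cases, $J(\pi_k)\to r(x^*)$ almost surely.*

Appendix A.5 has the proof. Part (a) applies to the top-$\kappa$ rule with $q=2/n^2$ whenever $\kappa_{\mathrm r}\ge2$, and [1] uses $\kappa_{\mathrm r}=2$ throughout.

In part (b), take $\tau=LR$. A round chosen uniformly from the first $K$ then has expected gap at most $eLR\log(1/\pi_0(x^*))/(pK)$. The rate is $1/K$ despite the sampling because completions along an optimal page become less noisy as the generator improves.

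## 4 Lower Bounds

Our instances give each position its own pool of $n$ candidates, so every partial page has exactly $n$ legal choices. Scores are exact and lie in $[0,R]$.

### 4.1 Sharpness of the anchored rate

**Proposition 4 (Matching lower bound).** *Use the fixed-size anchored rule with uniform $\pi_0$, $L\ge8$ and $p\le(8L)^{-2}$. For every $\tau,R>0$ and $K\ge1$, there is an evaluator whose optimal page $x^*$ satisfies*

$$
r(x^*)-\mathbb E J(\pi_K)\ge c\,\min\Big\{R,\ \frac{\tau\log(1/\pi_0(x^*))+LR\log(1/p)}{pK}\Big\},
$$

*where $c>0$ is an absolute constant.*

Appendix B.1 has the proof. In this range, (3) and the trivial bound $R$ determine the worst-case gap of the anchored rule up to a constant.

### 4.2 Two top candidates can be exponentially slow

**Proposition 5 (Top-$\kappa$ lower bound).** *Let $\kappa,L,G\ge2$ and $\kappa_{\mathrm r}\ge1$ be integers, and let $n\ge1536\,GL(\kappa+\kappa_{\mathrm r})$. For every $\tau,R>0$, there are an evaluator and a full-support $\pi_0$ with the following properties. The optimal page has $\pi_0(x^*)=n^{-L}$, and with probability at least $1/2$ the top-$\kappa$ rule has*

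$$r(x^*)-J(\pi_K)\ge R/2\qquad\text{for all }K\le G^L.$$

Appendix B.2 has the proof. An exponential dependence on $L$ in Proposition 3(a) is therefore unavoidable.

For a direct comparison, take $G=2$, $n=3072BL$ and $\tau\le R$. The top-$\kappa$ rule stalls for $2^L$ rounds. With the same budget, the anchored rule reaches expected gap $R/8$ in $O(L^2\log(BL))$ rounds. The instance gives some other candidates very small initial probabilities, so it is a worst-case statement and does not describe the datasets of [1].

## 5 Conclusion

Whole-page policy improvement converges without full scoring and without exact scores. One sampled anchor and one uniform candidate retain the $O(1/K)$ rate, whereas always scoring two top candidates can cost exponentially many rounds. Like the theorem they extend, our results apply the targets at every partial page and do not cover a neural fit on visited pages only. For sampled completions, our rate concerns a random round, and a last-iterate rate under partial scoring remains open.

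## A Proofs for Section 3

### A.1 Basic identities

In this appendix we divide all scores by $\tau$, so that $\tau=1$. We also shift them to lie in $[0,R]$ with maximum $R$. Scores are exact except in A.5. The symbol $\mathbb E_k$ conditions on all rounds before round $k$.

Write $x^*=(a_1^*,\dots,a_L^*)$, with partial pages $s_1^*,\dots,s_{L+1}^*=x^*$. Since $Q_k(s_t^*,a_t^*)=V_k(s_{t+1}^*)$,

$$
r(x^*)-J(\pi_k)=\sum_{t=1}^L\big[Q_k(s_t^*,a_t^*)-V_k(s_t^*)\big].\tag{4}
$$

Positions with one legal candidate contribute zero and are ignored.

We mostly work at one partial page $s=s_t^*$, with $a^*=a_t^*$. There, $n$ denotes $|\mathcal A(s)|$, $B$ is capped at $n$, and $p$ is the probability that a given candidate other than the anchor or top candidate is scored. Our bounds only weaken when $n$ grows or $p$ shrinks, so they also hold with the global values.

Within a round, we drop $s$ and $k$ and mark updated probabilities by a prime. For a distribution $\nu$ on candidates, define

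$$
Z(\nu)=\log\mathbb E_\nu e^{Q},\qquad h(\nu)=Z(\nu)-\mathbb E_\nu Q\ge0.
$$

Let $\rho$ be $\pi$ conditioned on $S$, and put

$$z=Z(\rho),\qquad w=\pi_{a^*},\qquad A=Q_{a^*}-V.$$

The update is $\pi'_a=\pi_ae^{Q_a-z}$ on $S$. Since $\mathbb E_{\rho'}Q-z=\mathrm{KL}(\rho'\|\rho)\ge0$,

$$
\mathbb E_\rho Q\le z\le\mathbb E_{\rho'}Q.\tag{5}
$$

Let $\phi(y)=e^y-1-y$. Minimizing over $c$, with minimizer $c=Z(\nu)$, gives

$$
h(\nu)=\min_c\mathbb E_\nu\,\phi(Q-c).\tag{6}
$$

The first lemma strengthens the improvement property of [1] from means to distributions.

**Lemma A.1 (Stochastic monotonicity).** *For any scored sets, $Q_k(s,a)$ and $V_k(s)$ are nondecreasing in $k$. So is $u_k(\theta)=\pi_k(\{a:Q_k(s,a)>\theta\}\mid s)$, for every $\theta$.*

*Proof.* Hold $Q$ fixed. If $\theta\ge z$, every scored candidate above $\theta$ gains probability. If $\theta<z$, every scored candidate at or below $\theta$ loses probability. In both cases, the mass above $\theta$ does not decrease, and hence $\mathbb E_{\pi'}Q\ge\mathbb E_\pi Q$.

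Backward induction on the position gives $V_{k+1}\ge V_k$ and $Q_{k+1}\ge Q_k$. Replacing $Q_k$ by $Q_{k+1}$ can only add mass above $\theta$. ∎

**Lemma A.2 (Anchored sampling [13, 14]).** *Under either anchored rule, let $\mathbb E^a$ condition further on the anchor being $a$. For every function $\chi$ of the scored set,*

$$\mathbb E_k[\mathbf 1\{a\in S\}\chi(S)]=\mathbb E^a[m\,\chi(S)].$$

*In particular, $a$ is scored with probability $\pi_a+p(1-\pi_a)$, and $\mathbb E_k[\mathbf 1\{a\in S\}\rho_b]=p\pi_b$ for $b\ne a$.*

*Proof.* Given any anchor in $S$, the set $S$ has the same probability $\xi(S)$. This is $\binom{n-1}{B-1}^{-1}$ in the fixed-size version and $p^{|S|-1}(1-p)^{n-|S|}$ in the independent version. Summing over anchors gives $\Pr(S)=m\,\xi(S)$, which proves the identity. The special cases take $\chi=1$ and $\chi=\rho_b$. ∎

On $\{a^*\in S\}$, we have $\log(w'/w)=\mathbb E_\rho[Q_{a^*}-Q]-h(\rho)$. The lemma therefore gives

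$$
\mathbb E_k\log(w'/w)=pA-e_k,\qquad e_k:=\mathbb E_k[\mathbf 1\{a^*\in S\}\,h(\rho)]\ge0.\tag{7}
$$

### A.2 The spread of candidate scores

The error $e_k$ is large only when scores are spread out. We now measure this spread and bound its total over all rounds.

Fix $\epsilon\in(0,1/2]$. Let $\mathcal P$ be the set of distributions $\nu$ with $\nu\le\pi/\epsilon$ coordinatewise, and define

$$
c^+=\max_{\nu\in\mathcal P}Z(\nu),\qquad c^-=\min_{\nu\in\mathcal P}\mathbb E_\nu Q,\qquad\sigma=c^+-c^-.
$$

The interval $[c^-,c^+]$ contains $V$ and $Z(\pi)$. It also contains $z$ when $m\ge\epsilon$, and $Q_a$ when $\pi_a\ge\epsilon$.

The number $e^{c^+}$ averages $e^Q$ over the highest-scoring mass $\epsilon$, and $c^-$ averages $Q$ over the lowest-scoring mass $\epsilon$. By Lemma A.1, both $c^+_k$ and $c^-_k$ are nondecreasing sequences in $[0,R]$. With $\sigma_{-1}=0$, this gives

$$
\sum_{k\ge0}|\sigma_k-\sigma_{k-1}|\le2R.\tag{8}
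$$

Let $N(\theta)=\sum_{b:Q_b>\theta}\pi_be^{Q_b-\theta}$. For a center $\mu\in[0,R]$, the *spread* is $F=F_++F_-$, where

$$
\begin{aligned}
F_+&=\int_0^\infty(1-e^{-y})\min\Big\{1,\frac{N(\mu+y)}{\epsilon}\Big\}\,dy,\\
F_-&=\int_0^\infty(1-e^{-y})\min\Big\{1,\frac{1-u(\mu-y)}{\epsilon}\Big\}\,dy.
\end{aligned}
$$

Write $g(\sigma)=\min\{\sigma,\sigma^2\}$.

**Lemma A.3 (The spread bounds the errors).** *For every center and every nonempty $S$,*

$$m\,h(\rho)\le2\max\{m,\epsilon\}F,\qquad h(\pi)\le2F,\qquad g(\sigma)\le11F.$$

*Proof.* For $y\ge0$, let $\psi(y)=\phi(-y)=\int_0^y(1-e^{-v})\,dv$. This function is convex, increasing and 1-Lipschitz, and $\psi\ge g/e$. Also $\psi(2y)\le4\psi(y)$, so $\psi(y_1+y_2)\le2\psi(y_1)+2\psi(y_2)$.

Put $Y=Q-\mu$. For a distribution $\nu$, define

$$
\begin{aligned}
I_+(\nu)&=\int_0^\infty(1-e^{-y})\min\{1,\mathbb E_\nu[e^{Y-y};Y>y]\}\,dy\ \ge\ \mathbb E_\nu\psi(Y^+),\\
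I_-(\nu)&=\int_0^\infty(1-e^{-y})\,\nu(Y\le-y)\,dy\ =\ \mathbb E_\nu\psi(Y^-).
\end{aligned}
$$

If $\nu\le\lambda\pi/\epsilon$ with $\lambda\ge1$, then $I_\pm(\nu)\le\lambda F_\pm$.

Let $c$ be the least $y\ge0$ with $\mathbb E_\nu[e^{Y-y};Y>y]\le1$. Split the integral for $I_+$ at $c$. Above $c$, use $1-e^{-y}\ge1-e^{-(y-c)}$ together with

$$\int_0^d(1-e^{-v})e^{d-v}\,dv=\cosh d-1\ge\phi(d)/2.$$

This yields $I_+\ge\psi(c)+\frac12\mathbb E_\nu[\phi(Y-c);Y>c]$. On $\{Y\le c\}$, we have $\phi(Y-c)\le\psi(c+Y^-)\le2\psi(c)+2\psi(Y^-)$. Hence (6) gives

$$h(\nu)\le2I_+(\nu)+2I_-(\nu).$$

Taking $\nu=\rho$ and $\lambda=\max\{1,\epsilon/m\}$ proves the first claim. Taking $\nu=\pi$ proves the second.

Finally, let $\nu^\pm\in\mathcal P$ attain $c^\pm$. Put $y_1=\mathbb E_{\nu^+}Y^+$ and $y_2=\mathbb E_{\nu^-}Y^-$. Then

$$\sigma\le y_1+y_2+h(\nu^+)\le y_1+y_2+2F.$$

Jensen's inequality gives $\psi(y_1)\le F_+$ and $\psi(y_2)\le F_-$. Thus $\psi(\sigma)\le4F$ and $g(\sigma)\le4eF\le11F$. ∎

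Call a rule *$(\epsilon,\beta)$-mixing* if each round has a center $\mu$, determined by the past, such that every candidate $b$ satisfies

$$
\begin{aligned}
\mathbb E_k[\mathbf 1\{b\in S,\ m\ge\epsilon\}\,\rho(Q\le\mu)]&\ge\beta\quad\text{if }Q_b>\mu,\\
\mathbb E_k[\mathbf 1\{b\in S,\ m\ge\epsilon\}\,\rho(Q\ge\mu)]&\ge\beta\quad\text{if }Q_b<\mu.
\end{aligned}
$$

We evaluate $F_k$ at this center. Define

$$
f(u)=\log\frac{u+\epsilon}{1-u+\epsilon},\qquad\Gamma_k=\int_0^R\big[f(1)-f(u_k(\theta))\big]\,d\theta,
$$

so that $0\le\Gamma_k\le2R\log(1+1/\epsilon)$.

**Lemma A.4 (Spread forces progress).** *An $(\epsilon,\beta)$-mixing rule has $\mathbb E_k[\Gamma_k-\Gamma_{k+1}]\ge\beta F_k/6$.*

*Proof.* Raising the scores only lowers $\Gamma$, so we may hold $Q$ fixed. Fix $\theta$, and write $u=u(\theta)$ and $y=|\theta-\mu|$.

Let $P$ and $M$ be the scored masses above $\theta$ and at or below $\theta$. Let $\tilde P\ge P$ and $\tilde M\le M$ be the same sums with weights $\pi_be^{Q_b-\theta}$. The update raises $u$ by

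$$
\Delta=\frac{M\tilde P-P\tilde M}{\tilde P+\tilde M}.
$$

*Case $\theta>\mu$.* We may assume $N=N(\theta)>0$. For $Q_b>\theta$, set

$$v_b=\tfrac12\pi_b\big(1+\min\{1,\epsilon/N\}\,e^{Q_b-\theta}\big).$$

These weights sum to $(u+\min\{N,\epsilon\})/2$. Their sum $v_S$ over scored candidates satisfies $v_S\le\tilde P$ and $v_S\le(P+\epsilon)/2$. Therefore

$$
\Delta\ge\frac{\tilde P(M-\tilde M)}{\tilde P+M}\ge\Delta':=\frac{v_S(M-\tilde M)}{v_S+M},\qquad\Delta'\le u+\epsilon.
$$

It follows that

$$f(u+\Delta)-f(u)\ge\log\Big(1+\frac{\Delta'}{u+\epsilon}\Big)\ge\frac{\Delta'}{2(u+\epsilon)}.$$

We have $M-\tilde M\ge(1-e^{-y})\,m\,\rho(Q\le\mu)$. When $m\ge\epsilon$, we also have $v_S+M\le3m/2$. Expanding $v_S$ and applying the mixing condition to each $b$ gives

$$
\mathbb E_k[f(u+\Delta)-f(u)]\ge\frac{\beta(1-e^{-y})}{6}\cdot\frac{u+\min\{N,\epsilon\}}{u+\epsilon}\ge\frac\beta6(1-e^{-y})\min\Big\{1,\frac N\epsilon\Big\}.
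$$

*Case $\theta<\mu$.* Here $\tilde P-P\ge(e^y-1)\,m\,\rho(Q\ge\mu)$, so

$$
\Delta\ge M\,\frac{\tilde P-P}{\tilde P-P+m}\ge M(1-e^{-y})\,\rho(Q\ge\mu).
$$

The mixing condition gives $\mathbb E_k\Delta\ge\beta(1-e^{-y})(1-u)$. Since $f(u+\Delta)-f(u)\ge\Delta/(1-u+\epsilon)$, the expected increase is at least $\frac\beta2(1-e^{-y})\min\{1,(1-u)/\epsilon\}$.

Integrating over $\theta\in[0,R]$ proves the lemma, because the integrands of $F$ vanish for thresholds outside this interval. ∎

A candidate with large probability is scored often, so its log-probability can fall quickly. We handle this with a capped logarithm:

$$
\Theta_\sigma(w)=\begin{cases}\log w,&w<\epsilon,\\ \log\epsilon-\sigma,&w\ge\epsilon.\end{cases}
$$

**Lemma A.5 (Capped logarithm).** *If $w\ge\epsilon$, then $|A|\le\sigma$ and $\Theta_\sigma(w')\ge\Theta_\sigma(w)$. If $w<\epsilon$, then $\Theta_\sigma(w')\ge\log w'-2\sigma\mathbf 1\{a^*\in S\}$.*

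*Proof.* Suppose $w\ge\epsilon$. Then $Q_{a^*}\in[c^-,c^+]$, so $|A|\le\sigma$. If $a^*$ is scored, then $m\ge\epsilon$ and $z\le c^+$. Thus $\log w'\ge\log\epsilon-\sigma$, which proves the first claim.

Suppose $w<\epsilon$. Only the case $w'\ge\epsilon$ needs an argument. In that case, $a^*\in S$ and $m\ge\epsilon$, so $z\ge c^-$. Some $\nu\in\mathcal P$ gives $a^*$ probability $w/\epsilon$, so $\log(w/\epsilon)+Q_{a^*}\le c^+$. Hence $\log(w'/\epsilon)\le\sigma$. ∎

### A.3 Proof of Proposition 1

**Mixing.** Take $\epsilon=p/4$, and let $\mu$ be a median of $Q$ under $\pi$. For $Q_b>\mu$, Lemma A.2 turns the mixing expectation into

$$
\mathbb E^b\big[\mathbf 1\{m\ge\epsilon\}\,\pi(S\cap\{Q\le\mu\})\big]\ge p/2-\epsilon=p/4.
$$

The case $Q_b<\mu$ is symmetric. Lemma A.4 with $\beta=p/4$ gives

$$
p\sum_k\mathbb E F_k\le48R\log(1+4/p).\tag{9}
$$

**One round.** With $\omega=\min\{1,\sigma\}$, define

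$$
\begin{aligned}
\Phi_\sigma(w)&=(1-\omega)\log w+\omega\,\Theta_\sigma(w)\\
&=\log w-\mathbf 1\{w\ge\epsilon\}\big[\omega\log(w/\epsilon)+g(\sigma)\big].
\end{aligned}
$$

We claim that

$$
\mathbb E_k[\Phi_\sigma(w')-\Phi_\sigma(w)]\ge pA-31pF.\tag{10}
$$

*Case $w<\epsilon$.* Lemmas A.2 and A.3 give

$$e_k=\mathbb E^{a^*}[m\,h(\rho)]\le2(p+2\epsilon)F=3pF.$$

The candidate $a^*$ is scored with probability at most $5p/4$. By (7) and Lemma A.5, the left side of (10) is at least $pA-3pF-\frac52p\,g(\sigma)\ge pA-31pF$.

*Case $w\ge\epsilon$ and $\sigma\ge1$.* Now $\Phi_\sigma=\Theta_\sigma$, so the left side is nonnegative. Moreover, $A\le\sigma=g(\sigma)\le11F$.

*Case $w\ge\epsilon$ and $\sigma<1$.* Use (6) with $c=Q_{a^*}$, and then Lemma A.2:

$$
e_k\le p\,\mathbb E_\pi\phi(Q-Q_{a^*})=p\big[\phi(Z(\pi)-Q_{a^*})+h(\pi)\big]\le p(\sigma^2+2F).
$$

The last step uses $|Z(\pi)-Q_{a^*}|\le\sigma$ and $\phi(y)\le y^2$ for $|y|\le1$. By Lemma A.5, the left side of (10) is at least

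$$(1-\sigma)(pA-e_k)\ge pA-p(2\sigma^2+2F)\ge pA-24pF.$$

This proves (10).

**Summing over rounds.** We have $\Phi_\sigma\le0$ and $\Phi_0(w)=\log w$. As a function of $\sigma$, $\Phi_\sigma(w)$ is Lipschitz with constant $2+\log(1/\epsilon)$. By (8),

$$
\sum_{k<K}\big[\Phi_{\sigma_k}(w_{k+1})-\Phi_{\sigma_k}(w_k)\big]\le\log(1/w_0)+2R\,[2+\log(4/p)].
$$

Combining this with (9) and (10) gives

$$
\begin{aligned}
p\sum_{k<K}\mathbb E A_k&\le\log(1/w_0)+R\,[4+2\log(4/p)+1488\log(1+4/p)]\\
&\le\log(1/w_0)+1500R\log(5/p).
\end{aligned}
$$

Divide by $p$ and sum over the positions of $x^*$ using (4). Since $J(\pi_k)$ is nondecreasing, the sum of the first $K$ gaps is at least $K[r(x^*)-J(\pi_K)]$. Restoring $\tau$ proves (3).

**The independent version.** By (6),

$$H(S):=m\,h(\rho)=\min_c\sum_{b\in S}\pi_b\,\phi(Q_b-c)$$

is nondecreasing under set inclusion, with $H(\emptyset)=0$. Generate $S$ by adding the anchor to a set $T$ that contains each candidate independently with probability $p$. Then

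$$
p\,e_k=p\,\mathbb E^{a^*}H(S)=\mathbb E_k[\mathbf 1\{a^*\in T\}H(T)]\le\mathbb E_kH(S)\le\mathbb E_k[V_{k+1}(s)-V_k(s)].
$$

The last inequality follows from (5) and Lemma A.1. Thus $\sum_k\mathbb E e_k\le R/p$, and (7) gives $p\sum_{k<K}\mathbb E A_k\le\log(1/w_0)+R/p$. We conclude as before. ∎

### A.4 Proof of Proposition 2

**Mixing.** Take $\epsilon=1/n$. The top candidate $\ell$ is always scored, so $m\ge\epsilon$.

Let $p'=(B-2)/(n-2)$, with $p'=1$ if $n=2$. Define weights $\nu_\ell=\pi_\ell$ and $\nu_a=p'\pi_a$ for $a\ne\ell$, with total $|\nu|$. Distinct candidates $a,b$ are scored together with probability at least $p\nu_a/\pi_a$. Given that event, each candidate outside $\{a,b,\ell\}$ is scored with probability at most $p'$. The conditional mean of $m$ is therefore at most $3\pi_\ell+p'(1-\pi_\ell)\le3|\nu|$. By Jensen's inequality,

$$\mathbb E_k[\mathbf 1\{b\in S\}\rho_a]\ge\frac{p\,\nu_a}{3|\nu|}.$$

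Choosing $\mu$ as a median of $Q$ under $\nu/|\nu|$ shows that the rule is $(1/n,\,p/6)$-mixing.

**One position.** If $w<\epsilon$, then $a^*\ne\ell$, so $a^*$ is scored with probability $p$. When it is scored, $\log(w'/w)=Q_{a^*}-z\ge A-\sigma$. Together with Lemma A.5, this shows that for every $w$,

$$\mathbb E_k[\Theta_\sigma(w')-\Theta_\sigma(w)]\ge p(A-3\sigma).$$

Let $D_t=\sum_{k<K}\mathbb E[R-V_k(s_t^*)]$ and $X=\sum_{k<K}\mathbb E\sigma_k$. The function $\Theta_\sigma$ is at most $\log\epsilon$ and is 1-Lipschitz in $\sigma$, and $\Theta_0(w_0)\ge\log(\epsilon w_0)$. Summing with (8) gives

$$
D_t-D_{t+1}\le\frac{\log(1/w_0)+2R}{p}+3X.\tag{11}
$$

**Bounding $X$.** We have

$$f(1)-f(u)\le2\log\big(1+n(1-u)\big)\le2\log(1+n)\min\{1,n(1-u)\}.$$

Also, $\int_0^R\min\{1,n(1-u(\theta))\}\,d\theta=R-c^-\le R-V+\sigma$. Hence $\Gamma_k\le2\log(1+n)(R-V_k+\sigma_k)$.

Put $\gamma_k=\mathbb E g(\sigma_k)$ and $\Lambda=800\log(1+n)/p$. Lemmas A.3 and A.4 give $\gamma_k\le(396/p)\,\mathbb E[\Gamma_k-\Gamma_{k+1}]$. Summing directly, and then by parts,

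$$
\sum_{k<K}\gamma_k\le\Lambda R,\qquad\sum_{k<K}(k+1)\gamma_k\le\Lambda(D_t+X).
$$

Since $\sigma\le g(\sigma)+\sqrt{g(\sigma)}$, the Cauchy–Schwarz and AM–GM inequalities give

$$
X\le\Lambda R+\sqrt{\Lambda(D_t+X)\log(eK)}\le\Lambda R+\frac{D_t+X}{12L}+3L\Lambda\log(eK).
$$

Thus $3X\le D_t/(2L)+4\Lambda R+10L\Lambda\log(eK)$.

Insert this in (11), pass to the global $n$ and $p$, and sum from any position to $L$. As $D_{L+1}=0$,

$$
\max_tD_t\le\frac{\log(1/\pi_0(x^*))+2LR}{p}+\frac12\max_tD_t+4L\Lambda R+10L^2\Lambda\log(eK).
$$

Rearranging and using $K\,\mathbb E[r(x^*)-J(\pi_K)]\le D_1$ proves the claim. ∎

### A.5 Proof of Proposition 3

Let $\hat\delta_b=R-\hat Q_b\in[0,R]$. Given the past and $S$, its mean is $\delta_b=R-Q_b$. Define $D_t$ as in A.4, so that $\sum_{k<K}\mathbb E\delta_{a^*}=D_{t+1}$. In both parts we use $\sum_{k<K}\log(w_{k+1}/w_k)\le\log(1/w_0)$.

**(a)** When $a^*$ is scored,

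$$
\log\frac{w'}w=-\hat\delta_{a^*}-\log\mathbb E_\rho e^{-\hat\delta}\ge-\hat\delta_{a^*}+\mathbb E_\rho[1-e^{-\hat\delta}]\ge-\hat\delta_{a^*}+\frac{\mathbb E_\rho\hat\delta}{1+R}.
$$

Since $\rho_b\ge\pi_b\mathbf 1\{b\in S\}$, it follows that

$$\mathbb E_k\log(w'/w)\ge-\delta_{a^*}+\frac{q\,(R-V)}{1+R}.$$

Summing over rounds gives $D_t\le\frac{1+R}{q}\,[D_{t+1}+\log(1/w_0)]$.

**(b)** Let $\alpha=(1-e^{-R})/R$. For $y_1,y_2\in[0,R]$,

$$1-e^{y_1-y_2}\ge(1-e^{-y_2})-(e^{y_1}-1)\ge\alpha(y_2-e^Ry_1).$$

The first inequality is $(e^{y_1}-1)(1-e^{-y_2})\ge0$, and the second follows from convexity of the exponential. When $a^*$ is scored,

$$
\log\frac{w'}w=-\log\mathbb E_\rho e^{\hat\delta_{a^*}-\hat\delta}\ge\alpha\sum_{b\ne a^*}\rho_b\big(\hat\delta_b-e^R\hat\delta_{a^*}\big).
$$

By Lemma A.2,

$$
\mathbb E_k\log\frac{w'}w\ge p\alpha\sum_{b\ne a^*}\pi_b(\delta_b-e^R\delta_{a^*})\ge p\alpha\,(R-V-e^R\delta_{a^*}).
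$$

Since $1/\alpha\le e^R$, summing gives $D_t\le e^R\,[D_{t+1}+\log(1/w_0)/p]$.

In either part, iterate from $D_{L+1}=0$, let $K\to\infty$ and restore $\tau$. The gaps are nonnegative and their sum has finite expectation, so they tend to zero almost surely. ∎

## B Proofs for Section 4

Here we divide both $r$ and $\tau$ by $R$, so that $R=1$. A scored candidate's value of $\tau\log\pi_a$ changes by $Q_a-z$, where $z=\tau\log\mathbb E_\rho e^{Q/\tau}$ satisfies (5).

In every instance, the score of a page other than $x^*$ depends only on its first item that differs from $x^*$. Each candidate other than $a_t^*$ at $s_t^*$ therefore has a constant score.

### B.1 Proof of Proposition 4

It suffices to give one evaluator for each term.

**The temperature term.** Let $\Lambda=\log(1/\pi_0(x^*))=L\log n$. Give $x^*$ the score $\gamma=\min\{1,\tau\Lambda/(4pK)\}$, and give all other pages score $0$. Then $\pi_k(x^*)$ is nondecreasing. By (4) and (7),

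$$\mathbb E\log\frac{\pi_K(x^*)}{\pi_0(x^*)}\le\frac{pK\gamma}{\tau}\le\frac\Lambda4.$$

By Markov's inequality, $\pi_K(x^*)\le e^{-\Lambda/2}\le1/2$ with probability at least $1/2$. The expected gap is at least $\gamma/4$.

**The range term.** Set

$$
d=\frac1{2L},\qquad j=\frac{\log(1/p)}{8p},\qquad T=\Big\lfloor\frac{(L-1)j}2\Big\rfloor,\qquad\gamma=\frac{\min\{1,T/K\}}{32}.
$$

The assumptions give $pT\ge3.6$ and $T\ge L\log(1/p)/(20p)$.

Let $r(x^*)=1$. A page that first leaves $x^*$ at position $t\ge2$ has score $v_t=(L-t)d$. A page that leaves at position $1$ has score $1-\gamma$. Write $w_{t,k}=\pi_k(a_t^*\mid s_t^*)$.

*The positions are learned in sequence.* For $t\ge2$, let $T_t$ be the first $k$ with $w_{t,k}>d$, and let $T_{L+1}=0$. Before $T_{t+1}$, the score of $a_t^*$ is at most $v_{t+1}+d=v_t$. Hence $w_{t,k}\le1/n\le p$ for $k\le T_{t+1}$, and $T_t\ge T_{t+1}$.

By Lemma A.1, the rounds in which $a_t^*$ scores at most $v_t$ come first. During those rounds, the other candidates only gain probability, and they gain at most $1/n$ in total. Afterwards they only lose. Any $B-1$ of them therefore hold mass at most $B/n\le2p$, which bounds the gain of $a_t^*$ in one round. Since $a_t^*$ is scored with probability at most $w_{t,k}+p$,

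$$\mathbb E_k[w_{t,k+1}+p]\le(1+2p)(w_{t,k}+p).$$

Call $t$ *fast* if $T_{t+1}<\infty$ and $T_t\le T_{t+1}+j$. The maximal inequality for nonnegative supermartingales bounds the probability of this event by

$$2pe^{2pj}/d=4Lp^{3/4}\le1/16.$$

By Markov's inequality, with probability at least $7/8$, at most half of the positions $2,\dots,L$ are fast. In that case $T_2\ge T$, so $a_1^*$ scores at most $v_2+d\le1/2$ in each of the first $T$ rounds.

*The first position must recover.* In every round, $a_1^*$ is scored with conditional probability at least $p$. By a Chernoff bound, it is scored fewer than $pT/2$ times in the first $T$ rounds with probability at most $e^{-pT/8}<0.64$. Thus, with probability at least $1/5$, we have both $T_2\ge T$ and at least $pT/2$ such rounds.

On this event, $a_1^*$ is a least probable candidate up to time $T$. Each time it is scored, $\rho_{a_1^*}\le1/2$, and (5) shows that $\tau\log w_{1,k}$ falls by at least $1/8$. Hence $w_{1,k}\le1/n$ for $k\le T$, and $\tau\log(nw_{1,T})\le-pT/16$.

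A later round raises $\tau\log w_{1,k}$ by at most $\gamma(1-\rho_{a_1^*})\mathbf 1\{a_1^*\in S\}$. By Lemma A.2, this has conditional mean at most $p\gamma$. These increases have total mean at most $pK\gamma\le pT/32$ up to round $K$. So $w_{1,K}\le1/n$ with conditional probability at least $1/2$, and then the gap is at least $\gamma/2$.

The expected gap is therefore at least $\gamma/20=\min\{1,T/K\}/640$. ∎

### B.2 Proof of Proposition 5

While later positions are still being learned, the optimal candidate looks poor and loses probability in every round. A second candidate then displaces it from the top $\kappa$ and slows its recovery. This multiplies the delay by $G$ at each position.

**The instance.** Set

$$
\zeta=\frac Bn,\quad d=\frac1{4L},\quad\eta=96\zeta,\quad v_t=2(L-t)d,\quad T_t=2G^{L-t}\Big\lfloor\frac1{8\zeta}\Big\rfloor.
$$

Then $G\eta\le d/4$ and $1/(8\zeta)\le T_L\le1/(4\zeta)$. A candidate outside the top $\kappa$ is scored with probability $\kappa_{\mathrm r}/(n-\kappa)\le\zeta$.

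Let $r(x^*)=1$ and $\pi_0(a_t^*\mid s_t^*)=1/n$. Away from the partial pages of $x^*$, let $\pi_0$ be uniform. At $s_L^*$, all other candidates have score $0$. Of these, $\kappa$ have probability $2/n$, and the rest share the remaining mass.

At $s_t^*$ with $t<L$, the other candidates are of three kinds.

- One *blocker* $b$ has score $v_t+\eta$ and probability $e^{-\eta T_t/\tau}/n$.
- There are $n-\kappa-1$ *fillers*, each with score $v_t$ and probability $e^{-3T_1/\tau}\pi_0(b\mid s_t^*)/n$.
- There are $\kappa-1$ *leaders* with score $v_t$. They share the remaining mass equally, so each has probability at least $1/(2\kappa)$.

A round changes any log-probability by at most $1/\tau$. Through round $T_1$, the fillers thus stay below the other $\kappa+1$ candidates and never enter the top $\kappa$.

Let $E_t$ be the event that $V_k(s_t^*)\le v_t+d$ for all $k\le T_t$. At $s_L^*$, the value remains $1/n$ until $a_L^*$ is first scored. Hence $\Pr(E_L)\ge1-\zeta T_L\ge3/4$.

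Fix $t<L$, put $T=T_{t+1}$, and work on $E_{t+1}$, which is determined by the first $T$ rounds. Write $a^*=a_t^*$, and let $\ell$ be a leader. We track

$$Y_k=\tau\log\frac{\pi_k(b)}{\pi_k(a^*)}$$

and maintain, for $k\le T_t$, the invariant

$$
\pi_k(b)\le2\zeta e^{\eta(k-T_t)/\tau}\pi_k(\ell),\qquad\pi_k(a^*)\le2\zeta\,\pi_k(\ell).\tag{12}
$$

It holds initially. While it holds, the leaders are always scored and remain equally probable. The last top slot goes to the more probable of $a^*$ and $b$.

**Rounds $k<T$.** The score of $a^*$ is at most $v_{t+1}+d=v_t-d$. The blocker has the highest score, so its probability does not decrease and $z\le v_t+\eta$.

The quantity $\tau\log(\pi(b)/\pi(\ell))$ changes by $\eta$ if $b$ is scored, and by $z-v_t\le\eta$ otherwise. This preserves the first part of (12). If $a^*$ is scored, its ratio to $\ell$ falls. If it is not, then $\pi_{k+1}(a^*)=\pi_k(a^*)\le\pi_k(b)\le\pi_{k+1}(b)$. This preserves the second part.

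When $a^*$ is scored, $\rho_{a^*}\le1/2$, and (5) shows that $Y$ rises by at least $d/2$. When it is not scored, $b$ is scored and $\rho'_b\le1/2$. Then (5) gives $z\le v_t+\eta/2$, so $Y$ rises by at least $\eta/2$.

Now $Y_0=-\eta GT\ge-dT/4$, and $a^*$ is scored whenever $Y<0$. Therefore $Y_{T/2}\ge0$ and $Y_T\ge\eta T/4$.

**Rounds $T\le k<T_t$.** As long as $Y$ stays positive, $b$ is scored and $a^*$ lies outside the top $\kappa$. The first part of (12) persists because $b$ and $\ell$ are scored together. The second follows from $\pi(a^*)<\pi(b)$.

If $a^*$ is not scored, $Y$ rises by at least $\eta/2$, as before. If it is scored, $Y$ changes by $Q_b-Q_{a^*}\ge\eta-1$. Hence

$$\mathbb E_ke^{-(Y_{k+1}-Y_k)}\le e^{-\eta/2}(1+2\zeta)\le1.$$

By the maximal inequality, $Y$ becomes nonpositive by time $T_t$ with probability at most $e^{-\eta T/4}$. If it does not, (12) holds throughout, and

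$$V_k(s_t^*)\le v_t+\eta+2\zeta\le v_t+d\qquad\text{for all }k\le T_t.$$

**Combining the positions.** We have shown that

$$\Pr(E_{t+1}\setminus E_t)\le e^{-\eta T_{t+1}/4}\le\exp(-3G^{L-1-t}).$$

Thus $\Pr(E_1)\ge3/4-\sum_{i\ge0}e^{-3\cdot2^i}>1/2$. On $E_1$, we have $J(\pi_K)\le v_1+d\le1/2$ for all $K\le T_1$. Finally, $T_1\ge G^{L-1}/(8\zeta)\ge G^L$. ∎
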